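# The Price of Pruning in Multi-Greedy Targeted Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Multi-Greedy algorithm of Somisetty (2017) fills a table with partial seed sets and keeps one set per cell, on the ground that a more influential set has more influential extensions. This premise is false. We ask what can be guaranteed by keeping $m$ sets per cell.

For one pruning step the answer is exact. Some $m$ sets preserve the fraction $1-\lfloor (m+1)^2/4\rfloor/(m(m+1))$ of the target influence of every extension, and no larger fraction can be guaranteed. This fraction rises from $1/2$ towards $3/4$.

For repeated pruning in an arbitrary layered table of depth $k$, the best guarantee that holds at all cells is $\Theta(\sqrt{\min\{m,k\}}/k)$. A simple local rule attains it. The guarantees hold in the Independent Cascade and Linear Threshold models. The matching examples use Independent Cascade networks and, for repeated pruning, specially built and very large tables.

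The table of the two-phase implementation, which charges seeds additively, behaves better. If no seed is charged more than a fraction $\gamma$ of the non-target threshold, the original rule attains $1-1/e-O(\sqrt\gamma)$ of the optimum under those charges.

## CHAPTER 1. INTRODUCTION

A viral marketing campaign often has people it wants to reach and people it would rather avoid. Somisetty (2017) models this as Constrained Targeted Influence Maximization (CTIM). The task is to choose a set $S$ of at most $k$ seeds that maximizes the expected number $\sigma_T(S)$ of influenced targets, while the expected number $\sigma_N(S)$ of influenced non-targets stays at most $\theta$.

### 1.1 Background

A plain greedy algorithm may spend the threshold too early. Multi-Greedy therefore grows a tree of partial seed sets that spend it at different rates. The tree has exponential size, so it is pruned: among sets with the same size and the same non-target count, only the most influential is kept. The pruned tree is stored so that other budgets can be queried later.

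Section 3.2.2.1 of that thesis justifies the pruning by asserting that extensions of the better set remain better. Overlap makes this fail. Suppose that $a$ reaches 11 targets, $a'$ reaches 10 others, and $y$ reaches the same targets as $a$. The rule prefers $\{a\}$ to $\{a'\}$. However, $\{a,y\}$ reaches 11 targets and $\{a',y\}$ reaches 21.

### 1.2 Driving Problem

The obvious repair is to keep several sets in each cell. How many should be kept, which ones, and how much influence is still lost? We ask this for a single pruning step and for $k$ consecutive steps. The original justification uses nothing about the shape of the table, so we study repeated pruning for arbitrary tables before returning to the table of the thesis.

### 1.3 Contributions

1. **One step (Theorem 1).** The best guarantee with $m$ survivors, over all possible extensions, is exactly
$$\rho_m=1-\frac{\lfloor (m+1)^2/4\rfloor}{m(m+1)}.$$
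The first values are $\frac12,\frac23,\frac23,\frac7{10},\frac7{10}$, and $\frac34-\frac1{4m}\le\rho_m<\frac34$. For coverage functions, this raises the two-player communication guarantee of Feldman et al. (2020) from $2/3$ to $3/4-\varepsilon$ (Corollary 1).

2. **Repeated steps (Theorems 2 and 3).** Over all tables of depth $k$, the best guarantee $Q(k,m)$ that holds at every cell satisfies
$$\frac{\sqrt{\min\{m,k\}}}{24k}\le Q(k,m)\le\frac{16\sqrt{\min\{m,k\}}}{k}.$$
Thus $k$ survivors improve on one survivor by a factor of order $\sqrt k$. Further survivors gain only a constant factor, as long as their number is independent of the table size. Our rule looks only at the arcs entering a cell, whereas the upper bound applies even to rules that know the whole table.

3. **The two-phase table (Theorem 4).** When the additive charges are small, the losses do not accumulate in this way. The original algorithm then approaches the ratio $1-1/e$ against the best set that obeys the charges.

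### 1.4 Organization

Chapter 2 discusses earlier work. Chapter 3 defines the problem and gives the pruning rules. Chapter 4 proves the limit on repeated pruning, and Chapter 5 lists open questions.

## CHAPTER 2. REVIEW OF LITERATURE

### 2.1 Influence as Coverage

Let $G=(V,E)$ be the network. Kempe et al. (2003) showed that, in both the Independent Cascade (IC) and Linear Threshold models, the influenced set is distributed as the set reachable from the seeds in a random subgraph. The law of this subgraph does not depend on the seeds.

Let $\Omega$ consist of all pairs (subgraph, target), and let $\mu$ weight each pair by the probability of its subgraph. Let $C(S)$ be the set of pairs whose target is reachable from $S$. Writing $f=\sigma_T$, we have
$$f(S)=\mu(C(S)),\qquad C(S\cup S')=C(S)\cup C(S').$$
Our guarantees use only these identities. They therefore hold for every weighted coverage function, including estimates of $\sigma_T$ from sampled subgraphs. Integrals and $L^2$ norms below are with respect to $\mu$, and $\chi_S$ is the indicator of $C(S)$.

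### 2.2 Greedy Dynamic Programming

Mizrachi et al. (2019) analyze a table that, like Multi-Greedy, stores one set for each size and cost. They prove a ratio of $1/e$ for any constant number of packing constraints. Theorem 4 improves this analysis for a cardinality bound together with one constraint whose costs are small. The ratio $1-1/e-\varepsilon$ was already attainable by continuous methods (Kulik et al. (2013)).

Finding the best path to a given cell is a case of submodular orienteering. Chekuri and Pál (2005) obtain a logarithmic ratio in quasi-polynomial time. Rohwedder and Zenklusen (2026) use a table with one path per cell inside a recursion. A recent preprint (arXiv:2612.31745) reports a logarithmic ratio in polynomial time. We do not improve these ratios. Those algorithms may re-solve parts of the instance, while our question concerns what is lost when candidates are discarded for good.

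### 2.3 Summaries That Preserve Extensions

Representative families (Fomin et al. (2016)) prune dynamic programs without loss for additive weights under matroid constraints. The work closest to Theorem 1 is that of Feldman et al. (2020), where one player summarizes her elements before a second player extends the solution. For monotone submodular functions under a cardinality bound, they show that $2/3$ is the best ratio attainable with short messages.

Our first rule is a non-oblivious local search in the spirit of Filmus and Ward (2012). Its weights and its summation over swaps adapt the analysis of Proportional Approval Voting (Aziz et al. (2017)). Our second rule uses the Frank–Wolfe iteration and its standard convergence proof (see Jaggi (2013)).

## CHAPTER 3. PROPOSED METHOD

### 3.1 Problem Definition

A *table of depth $k$* is a finite directed graph whose vertices, called *cells*, lie in levels $0,\dots,k$. Level 0 holds a single root, from which every cell is reachable. Each arc joins one level to the next and is labeled by a node of $G$. Parallel arcs are allowed.

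A *candidate* at a cell $z$ is a path from the root to $z$. Its value is $f$ applied to its set of labels, and $OPT(z)$ is the largest such value. The table encodes feasibility: all candidates at a cell have the same permitted extensions.

The two-phase implementation of Multi-Greedy assigns each node a nonnegative integer *charge* $c(v)$, which estimates $\sigma_N(\{v\})$. Its table has the reachable cells $(\ell,j)$ with $\ell\le k$ and $j\le\theta$. An arc labeled $v$ leads from $(\ell,j)$ to $(\ell+1,j+c(v))$. We call this the *two-phase table*.

A *pruning of width $m$* chooses between one and $m$ candidates at every cell, called *survivors*. Outside the root, each survivor must extend a survivor of the previous level by one arc. The pruning has *quality* at least $\alpha$ if every cell $z$ has a survivor of value at least $\alpha\,OPT(z)$.

**Problem 1.** *Determine $Q(k,m)$, the infimum over networks and tables of depth $k$ of the best quality of a pruning of width $m$.*

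### 3.2 Pruning Once

We let each point of $\Omega$ reward the survivors that cover it, with diminishing returns, and we choose survivors that locally maximize the total reward.

**Theorem 1.** *Every nonempty family $\mathcal F$ of seed sets contains sets $S_1,\dots,S_m$, not necessarily distinct, such that*
$$\frac1m\sum_{i=1}^m f(S_i\cup Y)\ \ge\ \rho_m\, f(S\cup Y)\qquad\text{for all }S\in\mathcal F,\ Y\subseteq V.$$
*For every $m$, the constant is best possible in the IC model, even if the average is replaced by a maximum. Moreover, $Q(2,m)=\rho_m$.*

*Proof.* Put
$$\beta=1-\rho_m=\max_{0\le d\le m}\frac{(d+1)(m-d)}{m(m+1)},$$
where $d$ ranges over integers. Let $b_0=0$, let $b_d=\min\{1/m,\beta/d\}$ for $d\ge1$, and let $g(d)=b_0+\dots+b_d$. For $0\le d\le m$,
$$d\,b_d=\min\{d/m,\beta\},\qquad (m-d)\,b_{d+1}\ge\rho_m-d/m.\tag{3.1}$$
The inequality is immediate if $b_{d+1}=1/m$. Otherwise it follows from
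$$(m-d)b_{d+1}+\beta=\frac{\beta(m+1)}{d+1}\ge\frac{m-d}{m}.$$

For a tuple $(S_1,\dots,S_m)\in\mathcal F^m$, let $d(\omega)$ count the indices $i$ with $\omega\in C(S_i)$. Define $\Psi=\int g(d)$. Choose a tuple for which no replacement of one entry increases $\Psi$.

Fix $S\in\mathcal F$. Summing over $i$ the change caused by replacing $S_i$ with $S$ gives
$$\Delta=\int_{C(S)}(m-d)\,b_{d+1}-\int_{\Omega\setminus C(S)}d\,b_d\ \le\ 0.$$

The difference between the two sides of the claimed inequality is $\int h$, where
$$h=\begin{cases}\beta&\text{on }C(Y),\\ d/m-\rho_m&\text{on }C(S)\setminus C(Y),\\ d/m&\text{elsewhere.}\end{cases}$$
By (3.1), we have $h\ge d/m-\rho_m\ge-(m-d)b_{d+1}$ on $C(S)$, and $h\ge d\,b_d$ off $C(S)$. Hence $\int h\ge-\Delta\ge0$.

For tightness, let $s=\lfloor(m+1)/2\rfloor$ and take one target for each $s$-subset of $\{0,\dots,m\}$. Add non-target nodes $a_i$ and $y_i$ for $0\le i\le m$. With probability one, $a_i$ influences the subsets containing $i$, and $y_i$ influences the other subsets.

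Any $m$ members of $\mathcal F=\{\{a_0\},\dots,\{a_m\}\}$ omit some $\{a_i\}$. The set $\{a_i,y_i\}$ reaches all targets. For $j\ne i$, the set $\{a_j,y_i\}$ misses the subsets that contain $i$ but not $j$. These form the fraction $s(m+1-s)/(m(m+1))=\beta$.

In a table of depth two, apply the rule at level 1 and keep the best available candidate at level 2. This gives $Q(2,m)\ge\rho_m$. For equality, let the arcs $a_i$ enter one cell, and let each $y_i$ lead from that cell to a separate final cell. □

The local search can be stopped early. Let $M=\max_{S\in\mathcal F}f(S)$ and $0<\varepsilon<1/2$, and accept only replacements that gain more than $\varepsilon M/m$. Since $0\le\Psi\le M$, there are at most $m/\varepsilon$ replacements. At the end $\Delta\le\varepsilon M$, so the inequality holds with additive error $\varepsilon M$.

This gives the factor $\rho_m-\varepsilon$ whenever $f(S\cup Y)\ge M$. When $f(S\cup Y)<M$, apply the bound to the best member of $\mathcal F$ instead.

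In the model of Feldman et al. (2020), Alice can evaluate $f$ on the elements she might hold, and she sends one message to Bob. Bob can evaluate $f$ everywhere and must output at most $k$ elements that the two actually hold. Running time is unrestricted.

**Corollary 1.** *For weighted coverage functions, a deterministic protocol with messages of $O(k^2/\varepsilon)$ elements has ratio $3/4-\varepsilon$. Already for $k=2$, a deterministic protocol with ratio above $3/4$ needs a number of bits linear in the size of the ground set.*

*Proof.* Let $m=\lceil1/(4\varepsilon)\rceil$. For each $\ell\le k$, Alice applies Theorem 1 to her sets of size at most $\ell$ and sends the survivors. She can compute $\Psi$ from values of $f$ by inclusion–exclusion. Bob returns the best feasible set among his own and the received elements. The ratio follows by taking $S$ and $Y$ to be the two players' parts of an optimum.

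The second claim is the usual indexing argument, as in Feldman et al. Let $\Omega=\{0,1\}^r$ be uniform. Alice holds a subset of the elements $a_1,\dots,a_r$, where $a_i$ covers $\{\omega_i=1\}$. Bob holds one element $y$, which covers $\{\omega_t=0\}$ for an index $t$ unknown to Alice.

The pair $\{a_t,y\}$ has value 1, and every other pair has value $3/4$. A ratio above $3/4$ therefore reveals, for every $t$, whether Alice holds $a_t$. This requires $2^r$ different messages. □

### 3.3 Pruning at Every Level

Using Theorem 1 at every level gives a bound that decays exponentially in $k$. Keeping the best available candidate gives $1/k$, since the survivor is at least as valuable as each single seed on an optimal path. To do better, we need a score that grows whenever the survivors change substantially.

Each cell will hold a *lottery*, that is, a probability distribution on at most $m$ candidates. Its *profile* is $p=\mathbb E\chi_S$. Its score is
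$$\Phi(p)=\int(2p-p^2)=\mathbb E f(S\cup S'),$$
where $S$ and $S'$ are independent draws. Note that
$$\Phi(\chi_S)=f(S),\qquad \|p\|^2\le\Phi(p)\le2\int p.\tag{3.2}$$

**Algorithm 1: Pairwise Pruning**

The root holds the empty path. Process each other cell $z$, level by level, as follows.

1. For each arc entering $z$, extend the lottery at its tail by that arc. Call the results *arc lotteries*, and let $\mathcal C$ be the union of their supports.
2. Set $r_0=0$. For $i=1,\dots,m$, put $a_i=2/(i+1)$ and $r_i=(1-a_i)r_{i-1}+a_i\chi_{S_i}$, choosing $S_i\in\mathcal C$ to maximize $\Phi(r_i)$. Since $a_1=1$, each $r_i$ is the profile of a lottery on $S_1,\dots,S_i$.
3. Among the arc lotteries and the lotteries for $r_1$ and $r_m$, keep one with the highest score. Its support is the set of survivors.

All scores are determined by the values of $f$ on pairwise unions. The algorithm therefore uses $O(m^2)$ evaluations of $f$ per arc.

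**Lemma 1.** *Let $p$ be the profile kept at a cell, and let $q$ be the profile of one of its arc lotteries. Then $\Phi(p)\ge\Phi(q)$ and*
$$\|p-q\|^2\le2\big(\Phi(p)-\Phi(q)\big)+\frac{16\,\Phi(p)}{m+1}.$$

*Proof.* The first claim is Step 3. Let $p^*$ maximize $\Phi$ on the convex hull $K$ of $\{\chi_S:S\in\mathcal C\}$, and put $e(x)=\Phi(p^*)-\Phi(x)$. Since $\Phi(x)=\mu(\Omega)-\|1-x\|^2$, the point $p^*$ is the projection of the constant function 1 onto $K$. Hence $\|x-p^*\|^2\le e(x)$ for all $x\in K$.

If $S$ is drawn from a distribution on $\mathcal C$ with profile $p^*$, then
$$\mathbb E\,\Phi\big((1-a)r+a\chi_S\big)=\Phi\big((1-a)r+ap^*\big)-a^2\int p^*(1-p^*).$$
The last integral is at most $\max_{S\in\mathcal C}f(S)=\Phi(r_1)\le\Phi(p)$. Concavity of $\Phi$ and the choice of $S_i$ give
$$e(r_i)\le(1-a_i)\,e(r_{i-1})+a_i^2\,\Phi(p).$$

Multiplying by $i(i+1)$ yields $i(i+1)e(r_i)\le(i-1)i\,e(r_{i-1})+4\Phi(p)$. Summing over $i$, we obtain $e(p)\le e(r_m)\le4\Phi(p)/(m+1)$. Finally,
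$$\|p-q\|^2\le2e(p)+2e(q)=4e(p)+2\big(\Phi(p)-\Phi(q)\big).\qquad\square$$

**Theorem 2.** *On every table of depth $k$, Algorithm 1 produces a pruning of width $m$ and quality at least*
$$\frac1{8\sqrt{k+8k^2/(m+1)}}\ \ge\ \frac{\sqrt{\min\{m,k\}}}{24k}.$$

*Proof.* Fix a cell $z$ at level $\ell$, and an optimal path to it with labels $v_1,\dots,v_\ell$. Let $p_t$ be the profile kept at the level-$t$ cell of this path. The arc lottery along its $t$-th arc has profile $q_t=\max\{p_{t-1},\chi_{\{v_t\}}\}$. Therefore
$$\Phi(q_t)-\Phi(p_{t-1})=\int_{C(\{v_t\})}(1-p_{t-1})^2=\|q_t-p_{t-1}\|^2.\tag{3.3}$$

Write $x_0,\dots,x_{2\ell}$ for the sequence $p_0,q_1,p_1,\dots,q_\ell,p_\ell$, and let $A=\Phi(p_\ell)$. The score never decreases along this sequence, so $\|x_i\|\le\sqrt A$ by (3.2). Summing (3.3) and Lemma 1 gives
$$\sum_{i=1}^{2\ell}\|x_i-x_{i-1}\|^2\le2A+\frac{16kA}{m+1}.$$

If the optimal path covers $\omega$, then $x_0(\omega)=0$ and $x_i(\omega)=1$ for some $i$. Two applications of Cauchy–Schwarz now give
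$$OPT(z)\le\sum_i\int|x_i^2-x_{i-1}^2|\le2\sqrt A\sum_i\|x_i-x_{i-1}\|\le4A\sqrt{k+\frac{8k^2}{m+1}}.$$

By (3.2), some survivor at $z$ has value at least $A/2$. The second inequality of the theorem follows from $k+8k^2/(m+1)\le9k^2/\min\{m,k\}$. □

### 3.4 The Two-Phase Table

The preceding proof follows one optimal path. The two-phase table also contains every reordering of that path, which permits a stronger conclusion. Let
$$W=\max\Big\{f(S):|S|\le k,\ \sum_{v\in S}c(v)\le\theta\Big\}.$$
If $c(v)\ge\sigma_N(\{v\})$ for all $v$, these sets are feasible for CTIM by subadditivity. However, $W$ may be smaller than the CTIM optimum, because the charges ignore overlap among non-targets.

**Theorem 4.** *Let $\theta>0$ and $0<\gamma\le1$. Suppose that some set attaining $W$ has all its charges at most $\gamma\theta$. If each cell of the two-phase table keeps its best available candidate, then some survivor has value at least*
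$$\big(1-e^{-(1-\gamma-\sqrt\gamma/2)}\big)W.$$
*This also holds if extensions by an already chosen seed are skipped.*

*Proof.* For an integer $0\le t\le k$ and a real $y\in[0,\theta]$, let $D(t,y)$ be $W$ minus the best value of a survivor in a cell $(\ell,j)$ with $\ell\le t$ and $j\le y$. Then $D(0,0)=W$ and $D(t,y)\ge D(k,\theta)\ge0$.

List the optimal set as $o_1,\dots,o_k$, padded with dummy seeds of no charge and no influence. Choose reals $c_i$ with $c(o_i)\le c_i\le\gamma\theta$. If $k\gamma\ge1$, choose them so that $\sum_i c_i=\theta$.

Let $t<k$ and $y\le(1-\gamma)\theta$, and let $S$ be a survivor attaining $D(t,y)$. Then
$$D(t+1,y+c_i)\le D(t,y)-\big(f(S\cup\{o_i\})-f(S)\big).$$
This is trivial if $o_i$ is a dummy or lies in $S$. Otherwise it holds because the extension of $S$ by $o_i$ is available. By submodularity, the $k$ gains sum to at least $D(t,y)$. Hence
$$\frac1k\sum_iD(t+1,y+c_i)\le e^{-1/k}D(t,y).\tag{3.4}$$

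Let $J_t$ be the sum of the first $t$ terms of a sequence of independent uniform draws from $c_1,\dots,c_k$. Let $\tau$ be the first $t$ with $J_t>(1-\gamma)\theta$ or $t=k$. Then $J_\tau\le\theta$. By (3.4), the process $e^{t/k}D(t,J_t)$ stopped at $\tau$ is a supermartingale. With Jensen's inequality this gives
$$W\ge e^{\mathbb E\tau/k}D(k,\theta).$$

If $k\gamma<1$, then $\tau=k$ and we are done. Otherwise $J_k$ has mean $\theta$ and variance at most $\sum_i c_i^2\le\gamma\theta^2$. Wald's identity gives
$$\theta\Big(1-\frac{\mathbb E\tau}k\Big)=\mathbb E[J_k-J_\tau]\le\gamma\theta+\mathbb E(J_k-\theta)^+\le\gamma\theta+\frac{\theta\sqrt\gamma}2.$$
Thus $\mathbb E\tau/k\ge1-\gamma-\sqrt\gamma/2$, as required. □

## CHAPTER 4. LIMITS OF PRUNING

We now show that Theorem 2 is optimal up to a constant factor for all $k$ and $m$. The construction repeatedly offers a seed that is new to the best path but almost useless to every survivor.

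### 4.1 The Network and the Table

Take a set $U$ of $n$ targets. For each $Y\subseteq U$, add a non-target node that influences exactly the targets in $Y$, with probability one. We identify this node with $Y$, so a candidate *covers* the union of its labels.

The table has one level-$t$ cell for every $(m+1)$-tuple of pairs $(z,Y)$, where $z$ is a level-$(t-1)$ cell and $Y\subseteq U$. Each entry of the tuple supplies an incoming arc from $z$ with label $Y$. Fix any pruning of width $m$. We use a random experiment to locate a cell at which it does badly.

A *record* consists of three things:

- a *class*, taken from a finite set;
- a *status* in $\{0,1,2\}$;
- a vector of bits $x\in\{0,1\}^m$.

Status 0 is called *unmarked*, and statuses 1 and 2 are called *marked*. Given a probability law $\lambda$ on records, a *draw* gives each target an independent record from $\lambda$. Let $X_i$ be the set of targets with $x_i=1$, and let $P$ be the set of targets with status 2.

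A cell *realizes* the draw if the set covered by each of its survivors is one of $X_1,\dots,X_m$, and some candidate at the cell covers all of $P$. We say that $\lambda$ is *$\delta$-realized at level $t$* if, with probability at least $\delta$, some level-$t$ cell realizes the draw.

**Lemma 2.** *Suppose that status 2 does not occur under $\lambda$. Suppose also that, given class and status, the bits are independent with a common mean that depends only on the class. Then $\lambda$ is $1/(m+1)$-realized at level 1.*

*Proof.* Give each target $m+1$ such bits. They define $m+1$ subsets of $U$, and hence a level-1 cell. The survivors of that cell omit one of its incoming arcs. Some fixed index is therefore omitted with probability at least $1/(m+1)$. Deleting the bit with that index leaves a draw from $\lambda$, and the cell realizes it whenever that index is omitted. □

### 4.2 Advancing One Level

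We use two operations on laws.

A *move* is a randomized change of a record, applied independently to all targets. It may change the class arbitrarily. It may also *select* the target, which sets its status to 2 and all its bits to 1. Targets that are not selected keep their status and bits.

A *merge* is specified by a set $I$ of $m$ distinct pairs in $\{0,\dots,m\}\times\{1,\dots,m\}$. Sample a class. Then sample $m+1$ copies $(s^a,x^a)$ of the status and bits, independently given that class. Let $a_0$ be the least index that is not the first coordinate of a pair in $I$. The new record has the sampled class, the status $s^{a_0}$, and the bits $(x^a_i)_{(a,i)\in I}$ in a fixed order.

Whatever $I$ is, a merge has the following properties.

- **(M1)** The joint law of class and status is unchanged.
- **(M2)** Afterwards, the status is independent of the bits given the class.
- **(M3)** If all bits have the same mean within a class, they keep that mean. If they are also independent within that class, they remain independent.

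**Lemma 3.** *Let $\lambda$ be $\delta$-realized at level $t<k$, and apply any move to it. Then some merge of the resulting law is $\delta'$-realized at level $t+1$, where $\delta'=\delta^{m+1}/(m(m+1))^m$.*

*Proof.* Say that a pair $(z,Y)$ realizes a draw if the two realization conditions hold after the survivors and candidates at $z$ are extended by $Y$. Suppose that $z$ realizes a draw from $\lambda$, and let $Y$ be the set selected by the move. Then $(z,Y)$ realizes the moved draw. So a draw from the moved law is realized by some pair with probability at least $\delta$.

Sample the classes of all targets from the moved law. Complete them to $m+1$ draws, independently given the classes. By Jensen's inequality, all these draws are realized by pairs with probability at least $\delta^{m+1}$.

In that event the pairs form a level-$(t+1)$ cell. The set covered by each of its survivors is one of the sets $X_i^a$, where $a$ indexes the draw. Some set $I$ of $m$ pairs accounts for all the survivors. Moreover, for every $a$, some candidate at this cell covers $P^a$. The cell therefore realizes the draw merged according to $I$.

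There are at most $(m(m+1))^m$ choices of $I$, so one fixed choice succeeds with probability at least $\delta'$. For this fixed $I$, the merged records of different targets are independent and have the merged law. □

Start from Lemma 2 and apply Lemma 3 a total of $k-1$ times. The final law is $\delta_k$-realized at level $k$, where $\delta_k>0$ depends only on $k$ and $m$. Suppose that, regardless of which merges occur, this law satisfies $\Pr[x_i=1]\le u$ for all $i$ and $\Pr[\text{status }2]\ge w>0$.

By Chebyshev's inequality, the probability that one of $|X_1|/n,\dots,|X_m|/n,|P|/n$ differs from its mean by more than $\varepsilon$ is at most $(m+1)/(4n\varepsilon^2)$. This is below $\delta_k$ for large $n$, and the choice of $n$ does not depend on the pruning.

Every pruning thus has a cell $z$ with $OPT(z)\ge(w-\varepsilon)n$ at which all survivors have value at most $(u+\varepsilon)n$. Letting $\varepsilon\to0$, we conclude that
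$$Q(k,m)\le u/w.\tag{4.1}$$

### 4.3 Two Constructions

In both constructions the classes form a ladder, on which higher classes are more heavily covered by the survivors. Unmarked targets climb and are selected at the top, while marked targets descend. Since (4.1) is a ratio, we describe laws by unnormalized masses.

**Theorem 3.** *For $k\ge3$ and $m\ge1$,*
$$Q(k,m)\le\min\left\{\frac2{\sqrt{k-1}},\ \frac{2\pi\sqrt m+4}{k-1}\right\}.$$
*Consequently, $Q(k,m)\le16\sqrt{\min\{m,k\}}/k$ for all $k,m\ge1$.*

*Proof.* **First bound.** Let $L=\lceil\sqrt{k-1}\rceil\ge2$. Use the classes $0,\dots,L-1$ and an initially empty class called *done*. Class 0 starts with unmarked mass $k$. We maintain the following invariant.

- Each class $1,\dots,L-1$ has marked mass 1 and unmarked mass 1.
- Every bit has mean $j/L$ in class $j$, and mean $1/L$ in *done*.
- Given the class, the status is independent of the bits.

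Initially all marked targets have status 1 and the bits are independent given the class, so Lemma 2 applies. The move makes the following changes simultaneously.

- Marked targets in a class $j\ge2$ go to class $j-1$, and those in class 1 go to *done*.
- Unmarked targets in a class $1\le j\le L-2$ go to class $j+1$.
- Unmarked targets in class $L-1$ are selected and stay in that class.
- One unit of mass goes from class 0 to class 1.

Each class $1\le j\le L-1$ now consists of an unmarked unit with bit mean $(j-1)/L$ and a marked unit with bit mean $(j+1)/L$. Its bit mean is again $j/L$. By (M1)–(M3), any merge restores the invariant.

After $k-1$ steps, status 2 has mass $k-1$, and so does the class *done*. The event $x_i=1$ has mass
$$\sum_{j=1}^{L-1}\frac{2j}L+\frac{k-1}L=L-1+\frac{k-1}L\le2\sqrt{k-1}.$$
Now (4.1) gives the first bound.

**Second bound.** Here we make adjacent classes so similar that $m$ bits cannot reliably tell them apart. Let $L=\lceil\pi\sqrt m\rceil$. For $0\le j\le L$, let $w_j$ be the law of $m$ independent bits with mean $p_j=\sin^2(j\pi/(2L))$. Then
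$$\sum_x\sqrt{w_{j-1}(x)\,w_j(x)}=\cos^m\frac{\pi}{2L}.$$
By Cauchy–Schwarz, the total variation distance between $w_{j-1}$ and $w_j$ is at most
$$\sqrt{1-\cos^{2m}\frac\pi{2L}}\le\sqrt m\,\sin\frac\pi{2L}\le\frac12.$$
Hence there is a measure $\eta_j\le\min\{w_{j-1},w_j\}$ on $\{0,1\}^m$ of total mass $1/2$.

Use the classes $0,\dots,L$, where class 0 starts with unmarked mass $k$. The invariant is now as follows.

- Each class $1,\dots,L$ has marked mass 1 and unmarked mass 1.
- Given class $j$ and the status, the bits have law $w_j$.

Initially all marked targets have status 1, so Lemma 2 applies.

The move performs the following exchange simultaneously for $j=1,\dots,L$. A portion of the marked targets of class $j$, whose bits have measure $\eta_j$, goes to class $j-1$. A portion of the unmarked targets of class $j-1$, whose bits have the same measure, goes to class $j$. These portions exist because $\eta_j\le\min\{w_{j-1},w_j\}$ and class 0 retains unmarked mass at least $k-(k-1)/2\ge1$.

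The targets arriving in class $L$ are selected. Their bits already equal 1, because $\eta_L\le w_L$ and $p_L=1$. The move therefore leaves the joint law of class and bits unchanged. It also preserves the marked and unmarked masses of the classes $1,\dots,L$. By (M1)–(M3), any merge restores the invariant.

After $k-1$ steps, status 2 has mass $(k-1)/2$. Since $p_j+p_{L-j}=1$, the event $x_i=1$ has mass $2\sum_jp_j=L+1\le\pi\sqrt m+2$. Now (4.1) gives the second bound.

The last assertion follows from $k-1\ge2k/3$ when $k\ge3$, and from $Q(k,m)\le1$ when $k\le2$. □

## CHAPTER 5. SUMMARY AND DISCUSSION

No fixed number of survivors makes pruning lossless for influence. In the worst case, one step preserves exactly the fraction $\rho_m<3/4$, and $k$ steps on an arbitrary table preserve $\Theta(\sqrt{\min\{m,k\}}/k)$. Both rules that attain these bounds score the survivors jointly. On the two-phase table with small charges, the original rule does well because the seeds of an optimal set may be added in any order. These results concern the influence lost to pruning. They do not bound the loss from replacing $\sigma_N$ by additive charges.

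### 5.1 Future Work

1. **Large charges.** The exact ratio of the original rule on the two-phase table remains open when one seed may use much of the threshold.
2. **Small tables.** The tables of Chapter 4 grow very quickly with $k$ and $m$. Theorem 3 does not limit widths that are polynomial in the table size.
3. **Other objectives.** Theorem 2 uses the coverage structure of influence. We do not know the order of $Q(k,m)$ for arbitrary monotone submodular functions.
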